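\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Diffusion Spectra, Mixture Decompositions and Coarse States of Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability distribution $p=e^{-U}$ on a high dimensional space is often summarized in one of two ways: as a mixture of a few simple components, or by the first few eigenfunctions of the associated Fokker-Planck operator. A mixture of $k$ rapidly relaxing components is known to have at most $k$ slow modes. In this paper we prove the converse. If $0=\lambda_0\le\lambda_1\le\ldots$ are the relaxation rates, then for every $k$ the distribution is a mixture of at most $k$ distributions, each with Poincar\'e constant at most $C\log(2k)/\lambda_k$. The constant $C$ is absolute, and nothing is assumed about the dimension, the shape of the potential, the temperature or gaps in the spectrum. The logarithm is optimal, already for a parabolic potential. The same theorem holds for random walks on finite datasets. In particular, every weighted graph is a sum of at most $k$ weighted graphs with spectral gaps at least $c\lambda_k/\log(2k)$. For dynamical systems, it follows that the first $k$ diffusion coordinates can always be replaced by a single label with $k$ values, whose Markov chain reproduces all sufficiently slow rates with small relative error.
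\end{abstract}

\section{Introduction}

Clusters in data analysis and metastable states in molecular simulation are two versions of one idea. A complicated distribution is broken into a few pieces, each of which is simple in the sense that a diffusion confined to it equilibrates quickly. Whatever happens slowly is then an exchange of probability between the pieces. Since the pieces are not known in advance, one usually computes something else, namely the first few eigenvalues and eigenvectors of a random walk on the data, and reads the pieces from these.

Nadler, Lafon, Coifman and Kevrekidis \cite{NLCK}, building on \cite{CL}, gave a common framework for the two applications. They identified the continuum limits of such random walks as Fokker-Planck operators, and proposed the leading eigenfunctions both as indicators of clusters and as reaction coordinates. Their examples run from the pieces to the spectrum: a potential with two or three wells is given, and the eigenfunctions are seen to detect the wells. The use of the method runs the other way. One knows only that there are at most $k$ slow modes, and would like to conclude that there are $k$ simple pieces.

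In this paper we show that this conclusion is always valid, and we determine its cost. Let $\tau_k$ be the infimum of those $\tau$ for which the distribution is a mixture of at most $k$ distributions with relaxation time, or Poincar\'e constant, at most $\tau$. We prove that
\begin{equation}\label{main}
\frac1{\lambda_k}\;\le\;\tau_k\;\le\;\frac{C\log(2k)}{\lambda_k}
\end{equation}
for every smooth potential, every finite reversible Markov chain and every $k\ge1$. The left inequality is a form of Neumann bracketing, and is a basic tool in the sampling of multimodal distributions \cite{GLR,KLV}. The right inequality is our result. Its logarithm cannot be improved, even if polynomially many components are allowed.

Related statements have appeared in several fields. In the theory of metastability, a decomposition is obtained from a wide gap in the spectrum together with regularity of the semigroup \cite{Davies}, or from the wells of a fixed potential at low temperature \cite{MS}. In graph theory, the higher order Cheeger inequality \cite{LOT}, recently sharpened by Li \cite{Li}, converts small eigenvalues into disjoint sets that are hard to leave. It does not give mixing inside the sets. Kwok et al.\ \cite{Kwok} use a large $\lambda_k$ to approximate a single function by a step function with $O(k)$ values, on a partition that depends on the function. The closest result known to us is that of Oveis Gharan and Trevisan \cite{OT}, who partition a graph into at most $k$ induced subgraphs of conductance at least $c\lambda_k/k^2$, and hence of spectral gap at least $c\lambda_k^2/k^4$. See \cite{SZZ} for recent progress on that problem. These works produce vertex partitions and also bound the cuts between the parts, whereas our components may overlap. In return, (\ref{main}) is linear in $\lambda_k$, so that it survives the continuum limit, and it has the optimal dependence on $k$. Finally, the error of a reduced Markov model has been bounded in terms of the quality of a given partition \cite{SNS,DSS} or of a given set of selected states \cite{FL}. Our theorem shows that, for a diffusion, a good partition always exists.

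\section{Problem Setup}\label{s:setup}

We consider two scenarios. In the first, $U$ is a smooth function on $\R^n$ and $d\mu=e^{-U}dx$ is a probability measure. It is the equilibrium measure of
\begin{equation}\label{SDE}
dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dB_t .
\end{equation}
We write
\[
Hf=-\Delta f+\nabla U\cdot\nabla f,\qquad \Gamma f=|\nabla f|^2 ,
\]
so that $-H$ is the backward Fokker-Planck operator. Test functions are taken from $H^1(\mu)$, the completion of $C_c^\infty(\R^n)$ in the Sobolev norm of $\mu$.

In the second scenario, $\mu$ is a positive probability measure on a finite set $X$, and $w(x,y)=w(y,x)\ge0$ are edge weights. We write
\begin{align*}
Hf(x)&=\frac1{\mu(x)}\sum_y w(x,y)\,(f(x)-f(y)),\\
\Gamma f(x)&=\frac1{2\mu(x)}\sum_y w(x,y)\,(f(x)-f(y))^2 .
\end{align*}
If $\mu(x)=\sum_yw(x,y)$, then $H$ is the normalized graph Laplacian. This covers all the kernel normalizations of \cite{NLCK}.

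In both cases, integrals, norms and inner products refer to $\mu$ unless otherwise indicated. The quadratic form of $H$ is $\E(f)=\int\Gamma f$. Its min-max values are denoted by $0=\lambda_0\le\lambda_1\le\ldots$, and are the eigenvalues of $H$ when the spectrum is discrete. The letters $C,c$ denote positive absolute constants.

We call a bounded function $q\ge0$ \emph{$\tau$-fast} if
\begin{equation}\label{fast}
\min_{b\in\R}\int (f-b)^2\,q\;\le\;\tau\int q\,\Gamma f\qquad\text{for all } f .
\end{equation}
This is the Poincar\'e inequality for the measure $q\mu$, and it is unchanged when $q$ is multiplied by a positive constant. Note that $q$ appears on both sides, so that a component must mix using only its own share of the energy. A \emph{$(K,\tau)$-decomposition} is a family of $K$ nonzero $\tau$-fast functions with $q_1+\ldots+q_K=1$. It represents $\mu$ as a mixture of the probability measures $q_i\mu/m_i$ with weights $m_i=\int q_i$.

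Summing (\ref{fast}) over the components gives
\begin{equation}\label{summed}
\norm f^2-\sum_{i=1}^K\frac{\ip f{q_i}^2}{m_i}\;\le\;\tau\,\E(f).
\end{equation}
Thus $\E(f)\ge\norm f^2/\tau$ on a subspace of codimension at most $K$. This proves the left inequality in (\ref{main}).

\section{Mixture Decompositions}

\subsection{Finite Data}

\begin{theorem}\label{t:finite}
Let $X$ be finite, $1\le k<|X|$ and $\lambda_k>0$. Then there is a $(K,\tau)$-decomposition with
\[
K\le k,\qquad \tau\le\frac{C\log(2k)}{\lambda_k}.
\]
If in addition $\lambda_{k-1}\le c\lambda_k/\log(2k)$, one can take $\tau\le C/\lambda_k$.
\end{theorem}

The proof is given in Appendix \ref{app}, and has three parts. First, a minimax argument shows that the components need not add up to one. It is enough that their sum be bounded and, when used as a killing rate, remove all the slow modes. Second, we produce such components one at a time, by solving a nonlinear Schr\"odinger equation on a well chosen set. A maximum principle bounds their sum, and each of them carries a fixed amount of the spectral density of the slow modes, so that $O(k)$ of them suffice. The logarithm enters here. Third, we reduce the number from $O(k)$ to $k$. Half of the surplus components can always be discarded at the cost of a constant factor in $\tau$. Repeating this $\log k$ times would lose a power of $k$. We show instead that in a smallest decomposition the surplus is controlled by the number of eigenvalues in a window below $\lambda_k$, and that a bounded number of halvings is therefore enough.

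For graphs, the theorem gives a decomposition into expanders with no edge weight left over.

\begin{corollary}\label{c:graph}
Let $w$ be a weighted graph whose normalized Laplacian has $\lambda_k>0$. Then $w=w_1+\ldots+w_K$ with $K\le k$, where each $w_i$ is a weighted graph whose normalized Laplacian, on its non-isolated vertices, has spectral gap at least $c\lambda_k/\log(2k)$.
\end{corollary}

\begin{proof}
Scale $w$ so that $\mu(x)=\sum_yw(x,y)$ is a probability measure, and let $w_i(x,y)=w(x,y)(q_i(x)+q_i(y))/2$. The energy of $f$ in the graph $w_i$ is $\int q_i\Gamma f$. Let $b$ be the minimizer in (\ref{fast}). Since $(f(y)-b)^2\le2(f(x)-b)^2+2(f(x)-f(y))^2$,
\[
\sum_{x,y}w_i(x,y)(f(x)-b)^2\le\frac32\int (f-b)^2q_i+2\int q_i\Gamma f\le\Big(\frac32\tau+2\Big)\int q_i\Gamma f .
\]
The claim follows because $\lambda_k\le2$.
\end{proof}

\subsection{The Continuum Limit}

The bound of Theorem \ref{t:finite} involves neither the number of states nor the size of the jump rates. It therefore passes to diffusions.

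\begin{theorem}\label{t:cont}
Let $d\mu=e^{-U}dx$ be as in Section \ref{s:setup}, let $k\ge1$, and assume $\lambda_k>0$. Then $\mu$ is a mixture of at most $k$ probability measures $\mu_i$, each of which satisfies
\[
\operatorname{Var}_{\mu_i}(f)\le\frac{C\log(2k)}{\lambda_k}\int|\nabla f|^2\,d\mu_i\qquad\text{for all }f\in H^1(\mu).
\]
If $\lambda_{k-1}\le c\lambda_k/\log(2k)$, the factor $\log(2k)$ can be omitted from this bound.
\end{theorem}

\begin{proof}
Let $P_t=e^{-tH}$ and
\[
\Gamma_tf=\frac{P_t(f^2)-2fP_tf+f^2}{2t}.
\]
For fixed $t>0$, the map $\Gamma_t$ is continuous from $L^2(\mu)$ to $L^1(\mu)$. Take a refining sequence of finite partitions of $\R^n$ into cells of positive measure, generating the Borel sets. On the cells of one partition consider the finite chain with measure $\mu$ and weights $w(A,A')=t^{-1}\ip{1_A}{P_t1_{A'}}$. Its energy is the restriction of the form of $t^{-1}(I-P_t)$ to step functions. By min-max, its $k$-th eigenvalue is at least $(1-e^{-t\lambda_k})/t$, which is at least $\lambda_k/2$ for $t\le1/\lambda_k$. Its operator $\Gamma$ is the cell average of $\Gamma_t$.

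Theorem \ref{t:finite} thus gives step functions $q_1,\ldots,q_k\ge0$ with sum one, some possibly zero, such that
\begin{equation}\label{closed}
\int q_i\int q_if^2-\Big(\int q_if\Big)^2\le\tau\int q_i\int q_i\,\Gamma_tf
\end{equation}
for every step function $f$, with $\tau=2C\log(2k)/\lambda_k$. Refine the partition and pass to a subsequence along which each $q_i$ converges weak-$*$ in $L^\infty(\mu)$. The cell averages of any $f\in L^2(\mu)$ converge to $f$ in norm, so the limit functions satisfy (\ref{closed}) for all $f\in L^2(\mu)$.

Now let $t\to0$ and take a second weak-$*$ limit. For $f\in C_c^\infty$ we have $\Gamma_tf\to fHf-\frac12H(f^2)=|\nabla f|^2$ in $L^1(\mu)$. Hence the limit functions satisfy (\ref{fast}) for these $f$, and then for all $f\in H^1(\mu)$, since $0\le q_i\le1$.

For the last assertion, note that $t^{-1}(I-P_t)$ is bounded and its form is at most $\E$. The $(k-1)$-th eigenvalue of the finite chain is therefore at most $\lambda_{k-1}+o(1)$ as the partition is refined. After decreasing $c$, the second part of Theorem \ref{t:finite} applies.
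\end{proof}

The same proof works on a closed Riemannian manifold with a smooth positive density, and in particular for the Laplace-Beltrami operator.

\section{Coarse States and Long Time Dynamics}

The program outlined in \cite{NLCK} calls for a projection from the state space to a few coarse variables, and for a lifting in the opposite direction. Theorem \ref{t:cont} provides both. A point $x$ is projected to the label $i$ with probability $q_i(x)$, and the label $i$ is lifted to the measure $\mu_i$, which has no slow modes of its own. We now show that $k$ labels also suffice for the long time evolution. For this purpose the projection can even be deterministic.

\begin{corollary}\label{c:msm}
Assume that the generator of (\ref{SDE}) has discrete spectrum. For every $k\ge1$ there are $\sigma\le C\log(2k)/\lambda_k$ and a partition of $\R^n$ into at most $k$ sets, with conditional expectation $Q$, such that
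\begin{equation}\label{hard}
\norm{f-Qf}^2\le\sigma\,\E(f)\qquad\text{for all } f\in H^1(\mu).
\end{equation}
Let $T=QP_tQ$ be the transition matrix between these sets at a lag $t>0$, and write its eigenvalues in decreasing order as $e^{-t\hat\lambda_j}$. Then
\begin{align}
&\lambda_j\le\hat\lambda_j\le(1+2\sigma/t)\,\lambda_j&&\text{whenever }\lambda_j\le1/(2\sigma),\label{rates}\\
&\norm{QP_{Nt}Q-T^N}\le\sigma/t&&\text{for all }N\ge1 .\label{CK}
\end{align}
\end{corollary}

The new point is the existence of a partition satisfying (\ref{hard}). The passage from a projection error to estimates such as (\ref{rates}) and (\ref{CK}) is in the spirit of \cite{SNS,DSS}.

\begin{proof}
We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. If $\mu$ has no atoms, $g_1,\ldots,g_M$ are integrable, and finitely many $q_i\ge0$ sum to one, then there is a measurable partition $(A_i)$ with $\int_{A_i}g_s=\int q_ig_s$ for all $i,s$. Apply it to the $q_i$ of Theorem \ref{t:cont} and to all products of two of the eigenfunctions $\psi_0=1,\psi_1,\ldots,\psi_{k-1}$. By (\ref{summed}), $\norm{f-Qf}^2\le\tau\E(f)$ on the span of these eigenfunctions. On its orthogonal complement, $\norm{f-Qf}^2\le\norm f^2\le\E(f)/\lambda_k$. The triangle and Cauchy-Schwarz inequalities give (\ref{hard}) with $\sigma=\tau+1/\lambda_k$.

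Let $f\ne0$ lie in the span of $\psi_0,\ldots,\psi_j$ and let $a=Qf$. Then $\ip af=\norm a^2\ge(1-\sigma\lambda_j)\norm f^2$. So $Q$ is injective on this span, and the projection of $a$ onto the span has squared norm at least $\norm a^4/\norm f^2\ge(1-\sigma\lambda_j)\norm a^2$. Hence $\ip a{Ta}\ge e^{-t\lambda_j}(1-\sigma\lambda_j)\norm a^2$ on a space of dimension $j+1$. This gives the upper bound in (\ref{rates}), and the lower bound is min-max.

Finally, let $a,b$ be step functions of unit norm and let $F=I-Q$. By telescoping,
\[
\ip b{(P_{Nt}-T^N)a}=\sum_{j=0}^{N-2}\ip{FP_{(N-1-j)t}\,b}{FP_tT^ja}.
\]
By (\ref{hard}), $\sum_{i\ge1}\norm{FP_{it}b}^2\le\sigma\sup_{\lambda>0}\lambda/(e^{2\lambda t}-1)\le\sigma/(2t)$. Since $se^{-2s}\le1-e^{-s}$, we also have $\norm{FP_tz}^2\le(\sigma/t)\ip z{(I-T)z}$ for step functions $z$. Take $z=T^ja$ and use $\sum_jT^{2j}(I-T)\le I$. The Cauchy-Schwarz inequality then gives (\ref{CK}).
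\end{proof}

\section{Examples}

Two simple examples show that the form of the theorems cannot be improved.

\subsection{A parabolic potential in many dimensions}

Given $k\ge2$, let $n\ge1$ be the largest integer with $\binom{2n}n\le k$, and let $\mu$ be the standard Gaussian measure on $\R^n$. The eigenfunctions are the Hermite polynomials, with eigenvalue equal to the total degree. There are $\binom{2n}n$ of them of degree at most $n$, so $\lambda_k\ge n+1$. Also $2k\le4^{n+1}\le16^n$, and thus $\log(2k)\le2\lambda_k$.

Consider any $(K,\tau)$-decomposition. Applying (\ref{fast}) to linear functions shows that each component has covariance at most $\tau I$, and hence differential entropy at most $\frac n2\log(2\pi e\tau)$. The entropy of a mixture of $K$ components exceeds their average entropy by at most $\log K$. Therefore $\tau\ge K^{-2/n}$. If $K\le k^a$, we obtain
\[
\tau\ge256^{-a}\ge\frac{256^{-a}}2\cdot\frac{\log(2k)}{\lambda_k}.
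\]
The logarithm in (\ref{main}) is thus needed for every $k$, even when $k^a$ components are permitted.

\subsection{Many states joined through one transition state}

Let $X$ be a star with $k\ge2$ leaves, with uniform measure and unit jump rates along the edges. The eigenvalues are $0,1,\ldots,1$ and $\lambda_k=k+1$. In a partition of $X$ into at most $k$ sets, some set contains a leaf and at least one more point. Testing (\ref{fast}) on the indicator of that leaf gives $\tau\ge1/2=(k+1)/(2\lambda_k)$. On the other hand, the function equal to $1$ at the $i$-th leaf, to $1/k$ at the center and to $0$ elsewhere is $(2/k)$-fast, and these $k$ functions sum to one. The components in Theorem \ref{t:finite} must therefore be allowed to share states.

\section{Summary and Discussion}

We have shown that having at most $k$ slow modes and being a mixture of $k$ rapidly relaxing components are the same property, up to a factor of order $\log(2k)$ in the time scale, and that this factor is optimal. The interpretation of the diffusion spectrum in terms of clusters and coarse states therefore requires no model of the potential. Without a gap in the spectrum, the components need not be metastable, and may simply be overlapping windows along continuous slow variables. They resolve the slow dynamics in either case.

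The result has limitations. It is an existence theorem, and we have not studied the cost of finding the components from samples. The constant $C$ produced by the proof is far too large for numerical use. In the continuum, the functions $q_i$ are only shown to be measurable. Finally, the sets of Corollary \ref{c:msm} satisfy the joint inequality (\ref{hard}), and we do not claim that each of them satisfies a Poincar\'e inequality on its own.

\appendix

\section{Proof of the decomposition theorem}\label{app}

In this appendix $X$ is finite. For $W\ge0$ and a nonempty $\Omega\subset X$, let $\kappa_1(W,\Omega)\le\kappa_2(W,\Omega)$ be the two lowest eigenvalues of the form $\E(f)+\int Wf^2$ on functions that vanish outside $\Omega$. We set $\kappa_2=\infty$ if $\Omega$ is a single point. If the functions $f_i$ have disjoint supports, then each edge meets at most two of the supports, so
\begin{equation}\label{disjoint}
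\E\Big(\sum_if_i\Big)\le2\sum_i\E(f_i).
\end{equation}

\subsection{Completing a partial mixture}

\begin{lemma}\label{l:complete}
Let $v_1,\ldots,v_K$ be $\tau$-fast, with $v=\sum_iv_i\le1$. Suppose that for some $A,s\ge0$,
\[
\norm g^2\le A\int vg^2+s\,\E(g)\qquad\text{for all }g .
\]
Then there is a decomposition with at most $K$ components and constant $\max\{(2A+1)\tau,4s\}$.
\end{lemma}

\begin{proof}
We first find $p_1,\ldots,p_K\ge0$ with sum one such that each of the quadratic forms
\[
B_i^p(g)=\int p_i\,(g^2-2s\Gamma g)-A\int v_ig^2
\]
is nonpositive. Consider $\sum_i\operatorname{tr}(B_i^pS_i)$, where $S_1,\ldots,S_K$ are positive semidefinite matrices of total trace one. This expression is affine in $p$ and in $S$, and both range over compact convex sets. By the minimax theorem, it is enough to find for each $S$ some $p$ that makes it nonpositive.

Write $S_i=\sum_jg_{ij}g_{ij}^{\mathsf T}$, and let $g_i=(\sum_jg_{ij}^2)^{1/2}$ and $g=\min_ig_i$. Then $\Gamma g_i\le\sum_j\Gamma g_{ij}$. At each $x$, set $p_i(x)=1$ for one index $i$ that attains the minimum. For that index $g_i(y)-g_i(x)\ge g(y)-g(x)$, so
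\[
\Gamma g_i(x)\ge\frac1{2\mu(x)}\sum_yw(x,y)\,(g(y)-g(x))_+^2 .
\]
The right side has integral $\E(g)/2$. Hence
\[
\sum_i\operatorname{tr}(B_i^pS_i)\le\norm g^2-s\E(g)-A\int vg^2\le0 ,
\]
and the required $p$ exists.

Now let $q_i=v_i/2+(1-v/2)p_i$. These functions sum to one, and $(v_i+p_i)/2\le q_i\le v_i/2+p_i$. Given $f$, let $b$ be the minimizer in (\ref{fast}) for $v_i$. Since $B_i^p(f-b)\le0$,
\[
\int(f-b)^2q_i\le\Big(A+\frac12\Big)\tau\int v_i\Gamma f+2s\int p_i\Gamma f ,
\]
which is at most $\max\{(2A+1)\tau,4s\}\int q_i\Gamma f$.
\end{proof}

\subsection{Constructing the components}

Our components are squares of solutions of a logistic equation, a classical object \cite{BO}. The link to the Poincar\'e inequality is the ground state transformation between Schr\"odinger and Fokker-Planck operators, which also appears in \cite{NLCK}.

\begin{lemma}\label{l:GL}
Let $\kappa_1(W,\Omega)<\theta<\kappa_2(W,\Omega)$. Among functions that vanish outside $\Omega$, the functional
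\[
G(h)=\E(h)+\int(W-\theta)h^2+\frac12\int h^4
\]
has a nonzero minimizer $h\ge0$. It satisfies $h^2\le\theta$ and
\begin{equation}\label{EL}
Hh+Wh+h^3=\theta h\quad\text{on }\Omega ,
\end{equation}
and $h^2$ is $(\kappa_2-\theta)^{-1}$-fast. Moreover, for every $f$,
\begin{equation}\label{gst}
\E(hf)+\int Wh^2f^2\le\theta\norm{hf}^2+D_h(f),
\end{equation}
where $D_h(f)=\frac12\sum_{x,y}w(x,y)h(x)h(y)(f(x)-f(y))^2$.
\end{lemma}

\begin{proof}
The functional is coercive, satisfies $G(|h|)\le G(h)$, and is negative at small multiples of a ground state $u$. This gives $h$ and (\ref{EL}). At a maximum of $h$ we have $Hh\ge0$, so $h^2\le\theta$. Expanding the squares gives $\E(hf)=\int f^2hHh+D_h(f)$, and (\ref{gst}) follows from (\ref{EL}).

Taking $f=1$ in (\ref{gst}) shows that $\ip hu\ne0$, because $\theta<\kappa_2$. For any $f$ we may therefore choose $b$ with $h(f-b)\perp u$. Then (\ref{gst}) gives $(\kappa_2-\theta)\norm{h(f-b)}^2\le D_h(f)$. Finally $D_h(f)\le\int h^2\Gamma f$, since $2h(x)h(y)\le h(x)^2+h(y)^2$.
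\end{proof}

The next lemma is the main step. Its halving argument is familiar from recursive clustering \cite{KVV}, and its concave penalty is in the spirit of the sublinear expanders of Koml\'os and Szemer\'edi \cite{KS}. The linear part of the penalty produces the Poincar\'e constant. The bounded part ensures that the component is not too small, which we verify by testing with a power of $h$, as in Moser's iteration.

\begin{lemma}\label{l:extract}
Let $W\ge0$, and let $\rho$ be a measure on $X$ of total mass at most $M$, such that $\rho(\Omega)\ge1$ whenever $\kappa_1(W,\Omega)\le1$. If $\kappa_1(W,X)\le1/4$, then there is $h\ge0$ such that $h^2$ is $16\log_2(2M)$-fast,
\[
hHh\le(1-W-h^2)\,h^2\ \text{ on }X,\qquad\text{and}\qquad\int h^2\,d\rho\ge c_0 ,
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
We omit $W$ from the notation. Let $L=\log_2(2M)\ge1$ and
\[
\omega(z)=\frac18\Big(\frac zL+1-\frac1{\sqrt{1+z}}\Big).
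\]
This function is concave, and $0\le\omega\le1/4$ on $[0,L]$. Among all sets with $\kappa_1\le1$, let $\Omega$ minimize
\[
\kappa_1(\Omega)+\omega(\log_2\rho(\Omega)).
\]
Put $\kappa=\kappa_1(\Omega)$, $z=\log_2\rho(\Omega)\ge0$ and $\gamma=\omega'(z)$. Comparison with $X$ gives $\kappa\le1/2$, and
\begin{equation}\label{gamma}
\max\Big\{\frac1{8L},\ \frac1{16(1+z)^{3/2}}\Big\}\le\gamma\le\frac3{16}.
\end{equation}
By minimality and concavity, every competing set $\Omega'$ satisfies $\kappa_1(\Omega')-\kappa\ge\gamma\,(z-\log_2\rho(\Omega'))$. Since $\kappa+\gamma<1$, it follows that
\begin{equation}\label{half}
\kappa_1(\Omega')<\kappa+\gamma\quad\Longrightarrow\quad\rho(\Omega')>\rho(\Omega)/2 .
\end{equation}

\emph{The gap.} We claim that $\kappa_2(\Omega)\ge\kappa+\gamma$. Let $u\ge0$ be a ground state on $\Omega$ of unit norm, and let $\phi\perp u$ be a second eigenfunction. If $\phi$ changes sign, testing its equation with $\phi_+$ and $\phi_-$ shows that both $\{\phi>0\}$ and $\{\phi<0\}$ have $\kappa_1\le\kappa_2(\Omega)$. If it does not, the supports of $u$ and $\phi$ are disjoint and have the same property. Two disjoint subsets of $\Omega$ cannot both carry more than half of its mass, so the claim follows from (\ref{half}).

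Apply Lemma \ref{l:GL} with $\theta=\kappa+\gamma/2\le1$. Then $h\le1$, the function $h^2$ is $(2/\gamma)$-fast with $2/\gamma\le16L$, and the pointwise inequality follows from (\ref{EL}).

\emph{The mass.} The Rayleigh quotient of $h$ for $H+W$ is at most $\kappa+\gamma/2$, so the gap gives $\ip hu^2\ge\norm h^2/2$. Testing (\ref{EL}) with $u$ gives $\ip{h^3}u=\frac\gamma2\ip hu$. Hence $\norm{h^3}\ge\gamma\norm h/3$. Let
\[
\delta=\sqrt\gamma/3,\qquad\beta=\gamma/6,\qquad f=(h^\delta-\beta)_+ .
\]
Since $\norm{h^{1+\delta}}\ge\norm{h^3}\ge2\beta\norm h$, we have
\[
\norm{hf}\ge\norm{h^{1+\delta}}-\beta\norm h\ge\tfrac12\norm{h^{1+\delta}} .
\]
For $s\ge t>0$ we have $s^\delta-t^\delta\le\delta s^\delta\log(s/t)\le\delta s^\delta(s-t)/\sqrt{st}$. Therefore, for all $s,t\ge0$,
\[
st\,(s^\delta-t^\delta)^2\le\delta^2(s-t)(s^{1+2\delta}-t^{1+2\delta}).
\]
Summing over the edges and using (\ref{EL}), we obtain
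\[
D_h(f)\le D_h(h^\delta)\le\delta^2\ip{Hh}{h^{1+2\delta}}\le\delta^2\norm{h^{1+\delta}}^2\le4\delta^2\norm{hf}^2 .
\]
By (\ref{gst}), the set $\Omega'=\{h^\delta>\beta\}$ has $\kappa_1(\Omega')\le\theta+4\gamma/9<\kappa+\gamma$. Now (\ref{half}) and (\ref{gamma}) give
\[
\int h^2d\rho\ge2^{z-1}\beta^{2/\delta}\ge2^{z-1}\exp\Big(-24(1+z)^{3/4}\log\big(96(1+z)^{3/2}\big)\Big).
\]
The right side is a positive continuous function of $z\ge0$ that tends to infinity with $z$. We take $c_0$ to be its minimum.
\end{proof}

\begin{lemma}\label{l:cover}
Let $W_0\ge0$, and suppose that $H+W_0$ has at most $d$ eigenvalues below $2$. Then there are at most $4d/c_0$ functions, each $16\log_2(4d)$-fast, whose sum $V$ satisfies
\[
V\le2,\qquad H+W_0+V\ge1/4 .
\]
\end{lemma}

\begin{proof}
If $d=0$, take the empty family. Otherwise let $\phi_j$ be orthonormal eigenfunctions for the eigenvalues below $2$, and let $\rho=2\sum_j\phi_j^2\,\mu$. Its mass is at most $2d$. Suppose that $W\ge W_0$ and $\kappa_1(W,\Omega)\le1$. A corresponding ground state $g$ of unit norm has $\ip g{(H+W_0)g}\le1$, and so
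\[
\frac12\le\sum_j\ip g{\phi_j}^2\le\sum_j\int_\Omega\phi_j^2 .
\]
Thus $\rho$ satisfies the hypothesis of Lemma \ref{l:extract} for every $W\ge W_0$.

Given $h_1,\ldots,h_{j-1}$, put $W=W_0+h_1^2+\ldots+h_{j-1}^2$. Stop if $H+W\ge1/4$. Otherwise let $h_j$ be given by Lemma \ref{l:extract}. After $N$ steps let $V=\sum_{j\le N}h_j^2$. Since $H(h^2)\le2hHh$,
\[
HV\le2\sum_{j\le N}\Big(1-\sum_{i\le j}h_i^2\Big)h_j^2\le2V-V^2 .
\]
At a maximum of $V$ we have $HV\ge0$, so $V\le2$ everywhere. Hence $c_0N\le\int V\,d\rho\le4d$, and the procedure stops within $4d/c_0$ steps.
\end{proof}

\subsection{Reducing the number of components}

A $(K,\tau)$-decomposition defines Markov chains on its labels. Give $\R^K$ the inner product with weights $m_i$, and let $Ja=\sum_ia_iq_i$. The map $J$ is a contraction into $L^2(\mu)$, and $(J^*g)_i=\ip g{q_i}/m_i$. For $s>0$ let
\[
R=(I+sH)^{-1},\qquad T=J^*RJ,\qquad T_{ij}=\ip{q_i}{Rq_j}/m_i .
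\]
Both $R$ and $T$ are reversible stochastic matrices with spectrum in $[0,1]$. For $a=J^*g$ we have
\begin{equation}\label{coarse}
\norm a^2\ge\norm g^2-\tau\E(g),\qquad\ip a{(I-T)a}\le(\tau+s)\,\E(g).
\end{equation}
The first inequality is (\ref{summed}). The second follows from the first and from
\[
\ip{Ja}{RJa}\ge2\ip{Ja}g-\ip g{R^{-1}g}=2\norm a^2-\norm g^2-s\E(g).
\]

\begin{lemma}\label{l:prune}
Suppose that there is a $(K,\tau)$-decomposition, and that $\lambda_l\ge1/\tau$ for some $l<K$. Then there is a decomposition with at most $l+(K-l)/2$ components and constant $132\tau$.
\end{lemma}

\begin{proof}
Take $s=\tau$. If $a\ne0$ is supported on the labels with $T_{ii}>3/4$, then
\[
\ip a{(I-T)a}\le2\sum_im_i(1-T_{ii})a_i^2<\norm a^2/2,
\]
and hence $\ip{Ja}{RJa}>\norm{Ja}^2/2$. Since $R$ has at most $l$ eigenvalues above $1/2$, there are at most $l$ such labels.

Take a maximum cut of the remaining labels for the weights $m_iT_{ij}$, and let $D$ be its larger side. Then $|D|\ge(K-l)/2$. Each $i\in D$ sends at least as much weight across the cut as to $D\setminus\{i\}$, so $\sum_{j\notin D}T_{ij}\ge(1-T_{ii})/2\ge1/8$. Consequently, for every $a$,
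\begin{align*}
\sum_{i\in D}m_ia_i^2&\le16\sum_{i\in D,\,j\notin D}m_iT_{ij}\big(a_j^2+(a_i-a_j)^2\big)\\
&\le16\sum_{j\notin D}m_ja_j^2+16\ip a{(I-T)a}.
\end{align*}
Take $a=J^*g$ and $v=\sum_{j\notin D}q_j$. Since $m_ja_j^2\le\int q_jg^2$, (\ref{coarse}) gives $\norm g^2\le17\int vg^2+33\tau\E(g)$. Now apply Lemma \ref{l:complete}.
\end{proof}

From now on we scale the weights $w$ so that $\lambda_k=9$, and we set
\[
\eta=1/400,\qquad \tau_*=3073\cdot16\log_2(4k).
\]
The last lemma brings the constant of a decomposition back down to $\tau_*$. The number of components it adds is proportional only to the number of labels and modes in excess of the very slow modes.

\begin{lemma}\label{l:reset}
There is an absolute constant $B\ge1$ with the following property. Suppose that there is a $(K,\tau)$-decomposition with $\tau\ge1$, and that $\lambda_{l-1}\le\eta/\tau$ for some $1\le l\le k$. Then $K\ge l$, and there is a decomposition with constant $\tau_*$ and at most
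\[
l+B\big((K-l)+(k-l)\big)
\]
components. If $K=k=l$, the constant can be taken to be $3073$.
\end{lemma}

\begin{proof}
\emph{Step 1: most labels are rarely left.} Take $s=1$. Let $g$ lie in the span of the first $l$ eigenfunctions, and let $a=J^*g$. By (\ref{coarse}), $\norm a^2\ge(1-\eta)\norm g^2$ and $\ip a{(I-T)a}\le2\eta\norm g^2\le4\eta\norm a^2$. Thus $K\ge l$, and $I-T$ has at least $l$ eigenvalues in $[0,4\eta]$. It follows that $I-T\le4\eta I+\Pi$, where $\Pi$ is an orthogonal projection of rank at most $K-l$. At most $(K-l)/\eta$ diagonal entries of $\Pi$ exceed $\eta$. Call $i$ \emph{stable} if $T_{ii}\ge1-5\eta$. The number $K'$ of stable labels then satisfies
\begin{equation}\label{stable}
K'\ge l-(K-l)/\eta .
\end{equation}

\emph{Step 2: stable labels give disjoint wells.} Let $y_i=Rq_i$. These functions are nonnegative, sum to one, and have $\int y_i=m_i$. The sets $\Omega_i=\{y_i>1/2\}$ are therefore disjoint, with $\mu(\Omega_i)\le2m_i$. Let $i$ be stable. Since $q_i=y_i+Hy_i$,
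\[
\norm{y_i}^2+\E(y_i)=m_iT_{ii}\ge(1-5\eta)m_i,\qquad\norm{y_i}^2+2\E(y_i)\le\norm{q_i}^2\le m_i .
\]
Hence $\E(y_i)\le5\eta m_i$ and $\norm{y_i}^2\ge(1-10\eta)m_i$. The function $\chi_i=(2y_i-1)_+$ is supported on $\Omega_i$, and $\norm{y_i-\chi_i}^2\le\int y_i(1-y_i)\le10\eta m_i$. We conclude that
\begin{equation}\label{chi}
0\le\chi_i\le1,\qquad\norm{\chi_i}^2\ge m_i/2,\qquad\E(\chi_i)\le m_i/20 .
\end{equation}
In particular $\kappa_1(0,\Omega_i)\le1/10$.

Call a stable label \emph{good} if $\kappa_2(0,\Omega_i)\ge2$, and let $r$ be the number of good labels. Take the first Dirichlet eigenfunction of $\Omega_i$ for each good label, and the first two for each other stable label. By (\ref{disjoint}), they span a space of dimension $2K'-r$ on which $\E(f)\le4\norm f^2$. Since $\lambda_k=9$, we get $2K'-r\le k$. Together with $r\le K'$ and (\ref{stable}), this gives
\begin{equation}\label{deficit}
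0\le k-r\le2(k-K')\le2(k-l)+2(K-l)/\eta .
\end{equation}

\emph{Step 3: each good well removes a slow mode.} For good $i$, let $h_i$ be given by Lemma \ref{l:GL} on $\Omega_i$, with $W=0$ and $\theta=1$. Then $h_i\le1$, the function $h_i^2$ is $1$-fast, and $\E(h_i)\le\norm{h_i}^2$. By (\ref{chi}),
\[
\norm{h_i}^2\ge-G(h_i)\ge-G(\chi_i)\ge\tfrac12\norm{\chi_i}^2-\E(\chi_i)\ge\mu(\Omega_i)/16 .
\]
Let $V_0=\sum h_i^2\le1$, let $Z$ be the span of the $h_i$, and let $\Pi_Z$ be the orthogonal projection onto $Z$. Since $\ip g{h_i}^2\le\mu(\Omega_i)\int h_i^2g^2$, we have
\[
\norm{\Pi_Zg}^2\le16\int V_0g^2\qquad\text{for all }g .
\]
By (\ref{disjoint}), $\E(\zeta)\le2\norm\zeta^2$ for $\zeta\in Z$.

We claim that $H+128V_0$ has at most $k-r$ eigenvalues below $2$. Let $Y$ be the span of the corresponding eigenfunctions. Every $g\in Y$ satisfies $\E(g)\le2\norm g^2$ and $\norm{\Pi_Zg}\le\norm g/2$. So for $g\in Y$ and $\zeta\in Z$,
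\[
\norm{g+\zeta}^2\ge\tfrac12\big(\norm g^2+\norm\zeta^2\big),\qquad\E(g+\zeta)\le4\big(\norm g^2+\norm\zeta^2\big).
\]
The sum $Y+Z$ is thus direct, and Rayleigh quotients on it are at most $8<\lambda_k$. Hence $\dim Y+r\le k$, as claimed.

\emph{Step 4: the remaining modes.} Apply Lemma \ref{l:cover} with $W_0=128V_0$ and $d=k-r$. It gives at most $4(k-r)/c_0$ further fast functions, with sum $V\le2$. Divide these functions and the $h_i^2$ by $3$. Their total $v=(V_0+V)/3$ is at most one, and
\[
\norm g^2\le1536\int vg^2+4\E(g)\qquad\text{for all }g.
\]
Lemma \ref{l:complete} gives a decomposition with constant $\tau_*$ and at most $r+4(k-r)/c_0$ components. By (\ref{deficit}), this number obeys the stated bound. If $K=k=l$, then $r=k$, no further functions are needed, and the constant is $3073$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{t:finite}]
Lemma \ref{l:cover} with $W_0=0$ and $d=k$, followed by Lemma \ref{l:complete} with $v=V/2$, $A=8$ and $s=4$, shows that a decomposition with constant $\tau_*$ exists. Let $K_*$ be the smallest number of components in such a decomposition. If $K_*\le k$ the first assertion holds, so assume $K_*>k$.

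Fix an integer $j$ with $2^j\ge2B$, and put $\tau'=132^j\tau_*$. Let $l$ be the number of eigenvalues below $\eta/\tau'$. Then $1\le l\le k$ and
\[
\lambda_{l-1}<\eta/\tau'\le\lambda_l .
\]
Apply Lemma \ref{l:prune} up to $j$ times with the index $k$, stopping if at most $k$ components remain. This gives a $(K,\tau')$-decomposition with $K\le k+(K_*-k)/(2B)$. Apply Lemma \ref{l:reset} to it. By the minimality of $K_*$,
\[
K_*-l\le B\big((K-l)+(k-l)\big)\le2B(k-l)+\tfrac12(K_*-l),
\]
and therefore
\[
K_*-l\le4B\,(k-l).
\]

We now return to the decomposition with $K_*$ components, and regard it as having the larger constant $\tau'/\eta$. Since $\lambda_l\ge\eta/\tau'$, Lemma \ref{l:prune} applies with the index $l$. After at most $j+1$ applications, the number of components is at most
\[
l+2^{-j-1}\cdot4B(k-l)\le k .
\]
The resulting constant is at most $\tau''=132^{2j+1}\tau_*/\eta$. Since $j$ is absolute and $\lambda_k=9$, we have $\tau''\le C\log(2k)/\lambda_k$. This inequality is invariant under scaling of the weights, so the first assertion is proved.

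Finally, if $\lambda_{k-1}\le\eta/\tau''$, apply Lemma \ref{l:reset} with $l=k$ to the decomposition just obtained. Then $K=k=l$, and the lemma gives a decomposition with at most $k$ components and constant $3073=C/\lambda_k$. This proves the second assertion.
\end{proof}

\end{document}
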